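# Fastest Dissemination of Data on Time-Varying Rings

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ nodes holds one datum, and at every iteration each node sends all that it knows to its successor on a directed ring through the whole network. The ring may be chosen afresh at each iteration. We prove that for every $n\ge 3$ the least number of iterations after which all nodes know all data is exactly $\lfloor\log_2 n\rfloor+1$. Keeping the network connected therefore costs one iteration when $n$ is a power of two, and nothing otherwise. For powers of two we also ask how much connectivity can be kept without the extra iteration, when every node still sends and receives one signal per iteration. Some communication graph must then contain a cycle of length at most $\log_2 n$. A construction based on hat guessing makes every cycle of length $\Omega(\log n/(\log\log n)^3)$.

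## I. Introduction

Connectivity at every iteration is the standard hypothesis under which flooding succeeds on a time-varying digraph. It guarantees that all data reach all nodes within $n-1$ iterations [1], [2]. The sparsest strongly connected digraph is a directed ring, and sequences of rings are the model of connected communication studied by Topley [1]. A fixed ring takes the full $n-1$ iterations. We ask about the opposite extreme: how fast is the *best* sequence of rings?

The largest knowledge set can at most double in one iteration, so $\lceil\log_2 n\rceil$ iterations are necessary. For even $n$, however, the familiar schedules that meet this bound split the network into several cycles. Joining those cycles is delicate. When $n=2^m-2$, a datum has only two more time-respecting paths of length $m$ than it has destinations, so almost no signal may be wasted.

We determine the optimum for every $n$. The doubling bound can be met by rings unless $n\in\{4,8,16,\ldots\}$, where exactly one more iteration is needed. The exception is abrupt. With $2^m-2$ nodes ($m\geq 3$) and $m$ iterations, every communication graph can be a single cycle. With $2^m$ nodes and $m$ iterations, some graph has a cycle of length at most $m$, and we show that this bound is tight up to a factor $O(\log^3 m)$.

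### A. Related Work

The closest statement is in the appendix of [1], which gives $\lceil\log_2 n\rceil$ as the minimum time for sequences of rings. The argument there establishes the lower bound, and the statement is used as such. Our results show for which $n$ it is an equality.

Without connectivity the problem is classical. Knödel [3] determined the optimal time when each iteration is a matching of two-way calls. The dissemination scheme of Han and Finkel [4] and Hensgen, Finkel and Manber [5] lets node $i$ signal node $i+2^k \pmod n$ at time $k$, and finishes in $\lceil\log_2 n\rceil$ iterations. For odd $n$ its graphs are rings, so the odd case of our theorem follows from their scheme. For even $n$ only its first graph is connected.

The round-optimal averaging schedules of [6], [7] also use cyclic shifts or matchings. Prop. III.5 shows that connected shifts miss the optimum for infinitely many $n$. We know of no earlier determination of the optimum for even $n$.

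For $n=2^m$, a schedule of length $m$ is a factorization of the all-ones matrix, a subject studied in [8]. Hendrickx, Shi and Johansson [9] showed that finite-time consensus by stochastic matrices with positive diagonals requires an even cycle. Our Lem. IV.2 is a counting version of this obstruction for permutations.

Two of our tools are borrowed. Splicing two cycles by exchanging successors is the cycle-joining method for de Bruijn sequences [10]. The auxiliary Lem. VII.1 follows the list-reduction approach to bipartite hat guessing [11], [12], combined with the halving algorithm [13].

### B. Outline

Sec. II defines the model and two problems. Sec. III treats connected communication, and Sec. IV treats communication at the doubling bound. Sec. V gives explicit schedules, and Sec. VI concludes. All proofs are in the Appendix (Sec. VII).

## II. Model Assumptions and Algorithmic Goals

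Node $i\in\mathcal V=\{1,\ldots,n\}$ begins with the knowledge state $\mathcal K_i(0)=\{d_i\}$, and the data $d_i$ are distinct. The communication graph at time $k=0,1,\ldots$ has the edges $(i,\pi_k(i))$ for a permutation $\pi_k$ of $\mathcal V$. States are updated by flooding:

$$\mathcal K_{\pi_k(i)}(k+1)=\mathcal K_{\pi_k(i)}(k)\cup\mathcal K_i(k).\tag{1}$$

The graph is connected exactly when $\pi_k$ is a single $n$-cycle, and we then call it a *ring*. The permutations are chosen in advance, and signals may have any size. As in [1], the network has a *full knowledge state* (FKS) when every node knows all $n$ data. Logarithms are base 2.

We regard the states of different nodes as different objects, even when they are equal as sets. An iteration on a ring then has a simple description: *list the $n$ states in any cyclic order, and replace them by the $n$ unions of neighbors.*

### A. Algorithmic Goals

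**Definition II.1.** *Ring Problem (RP):* find the least number $T(n)$ of rings that yield FKS.

In [1], partial connectivity is measured by requiring every node to lie on a cycle of length at least $\chi$. This suggests fixing the time and optimizing $\chi$.

**Definition II.2.** *Cycle Length Problem (CLP):* find the largest $\chi^*(n)$ such that FKS is reached by $\lceil\log n\rceil$ permutations, all of whose cycles have length at least $\chi^*(n)$.

## III. Main Results: Connected Communication

Our first theorem solves RP.

**Theorem III.1.** *Given the update (1), $T(n)=\lfloor\log n\rfloor+1$ for every $n\ge3$.*

The main case is $n=2^a\ell$ with $a\ge1$ and $\ell\ge3$ odd. Here repeated doubling splits a ring into two cycles at every step. We spend the first $a$ iterations preparing places where two such cycles can later be spliced together without any datum being missed.

### A. Network Connectivity Definitions: RP

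**Definition III.2.** Let $n=2^a\ell$ with $a\ge1$ and $\ell$ odd. A *switchboard* is a cyclic list $W$ of the $n$ states at some time, in which certain gaps, no two of them consecutive, are marked as *junctions*. The state before a junction is an *inlet*, and the state after it is an *outlet*. Every pair (inlet, outlet) is declared *permitted* or *forbidden*. The pair that meets at a junction of $W$ is always permitted.

A *route* of length $t$ is a sequence of states $X_1,\ldots,X_t$ such that, for each $i<t$, either $X_{i+1}$ follows $X_i$ in $W$, or $i$ is even and $(X_i,X_{i+1})$ is permitted.

The switchboard is *proper* if:

- (a) for each $i\in\{0,\ldots,a-1\}$, the distance between some two junctions is an odd multiple of $2^i$;
- (b) some inlet or outlet belongs to every forbidden pair and to at least two permitted pairs.

A proper switchboard lets doubling continue on rings indefinitely.

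**Lemma III.3.** *Suppose the current states form a proper switchboard. For every $r\ge0$ there are $r$ further rings after which each node's state is the union of a route of length $2^r$.*

The first $a$ iterations can produce a switchboard whose routes collect all data quickly.

**Lemma III.4.** *Let $n=2^a\ell$ with $a\ge1$ and $\ell\ge3$ odd. There are $a$ rings after which the states form a proper switchboard in which the union of every route of length $\ell+1$ contains all data.*

Together the two lemmas give FKS at time $a+\lceil\log\ell\rceil=\lceil\log n\rceil$. Cyclic shifts cannot replace this construction.

**Proposition III.5.** *Let $4\mid n$. If $t$ rings of the form $i\mapsto i+c_k\pmod n$ yield FKS, then $n\le2^t-2^{t/2}$. In particular, such rings cannot attain $T(2^m-4)=m$ for any $m\ge5$.*

## IV. Main Results: Communication at the Doubling Bound

Thm. III.1 gives $\chi^*(n)=n$ whenever $n$ is not a power of two. For powers of two we determine $\chi^*(n)$ up to a factor $O((\log\log n)^3)$.

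**Theorem IV.1.** *For every $m\ge2$,*

$$\frac{m}{2(1+\log m)^3}\ \le\ \chi^*(2^m)\ \le\ m.$$

The upper bound, and the extra iteration in Thm. III.1, come from the following count.

**Lemma IV.2.** *If $m$ permutations yield FKS on $n=2^m$ nodes, then together they have at least $n-1$ cycles of even length.*

Translations of an abelian group cannot give the lower bound. Hajós's theorem [14] implies that if every element of a finite abelian group is uniquely a sum of elements of the sets $\{0,c_1\},\ldots,\{0,c_m\}$, then one of these sets is a subgroup. One of the communication graphs then consists of 2-cycles. In our construction, the displacement at one iteration depends on coordinates that are changed at other iterations.

## V. Numerical Examples

We write a ring in cycle notation, so that each node signals the next. For $n=6$ the only connected shifts are $\pm1$, and they need five iterations. Our construction gives the three rings

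$$(1\ 3\ 5\ 6\ 4\ 2),\qquad(3\ 2\ 6\ 1\ 5\ 4),\qquad(2\ 1\ 4\ 5\ 3\ 6).$$

After the first two, the nodes $2,1,4,5,3,6$ lack the data with indices

$$\{5,6\},\ \{3,4\},\ \{1,2\},\ \{4,6\},\ \{2,5\},\ \{1,3\}.$$

Cyclically consecutive sets are disjoint, so the third ring yields FKS.

For $n=12$ the construction gives

$$\begin{aligned}
\pi_0&=(1\ 3\ 5\ 7\ 9\ 11\ 12\ 10\ 8\ 6\ 4\ 2),\\
\pi_1&=(3\ 7\ 11\ 1\ 5\ 9\ 12\ 8\ 4\ 10\ 6\ 2),\\
\pi_2&=(3\ 11\ 6\ 7\ 2\ 1\ 10\ 9\ 8\ 5\ 4\ 12),\\
\pi_3&=(11\ 7\ 1\ 9\ 5\ 12\ 2\ 10\ 8\ 4\ 3\ 6).
\end{aligned}$$

At time 3 the missing sets, listed in the order of $\pi_3$, are

$$\begin{gathered}
\{6,8,10,12\},\ \{2,4,9,11\},\ \{3,5,7,10,12\},\ \{1,2,8,11\},\\
\{4,6,7,9\},\ \{1,2,3,5\},\ \{9,10,11,12\},\ \{3,5,7,8\},\\
\{1,2,4,6\},\ \{7,9,11,12\},\ \{5,6,8,10\},\ \{1,2,3,4\}.
\end{gathered}$$

Again cyclically consecutive sets are disjoint.

## VI. Conclusion

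The fastest sequence of rings reaches FKS at time $\lfloor\log n\rfloor+1$ for every $n\ge3$. Connectivity conflicts with optimal speed only at powers of two. At those sizes, the best possible length of the shortest cycle in an optimal schedule falls from $n$ to $(\log n)^{1-o(1)}$.

### A. Future Work

We have not closed the gap in Thm. IV.1, and we do not know whether $\chi^*(2^m)=\Theta(m)$. It would also be of interest to solve RP for two-way rings, where knowledge can triple at each iteration.

## VII. Appendix

**Theorem III.1.** *Proof.* Since $|\mathcal K_i(k)|\le2^k$, we have $T(n)\ge\lceil\log n\rceil$. This equals $\lfloor\log n\rfloor+1$ unless $n$ is a power of two.

If $n$ is odd, the shifts by $1,2,4,\ldots$ are rings. After $k$ of them each node knows a cyclic interval of $\min(2^k,n)$ data, so the bound is attained.

If $n=2^a\ell$ with $a\ge1$ and $\ell\ge3$ odd, apply Lem. III.4 and then Lem. III.3 with $r=\lceil\log\ell\rceil$. We have $2^r\ge\ell+1$, and an initial segment of a route is a route. Hence FKS holds at time $a+r=\lceil\log n\rceil$.

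Finally let $n=2^m$ with $m\ge2$. A sequence of $m$ rings has only $m<n-1$ cycles, so $T(n)\ge m+1$ by Lem. IV.2. For the upper bound, suppose each node $i$ knows the data $d_{i-y+1},\ldots,d_i$, with indices modulo $n$. The shift by the largest odd integer not exceeding $y$ is a ring. It takes $y=1$ to $2$, and in general it takes $y$ to at least $2y-1$. Thus $y\ge2^{k-1}+1$ at time $k\geq1$, and FKS holds at time $m+1$. ∎

**Lemma III.3.** *Proof.* We maintain the following after $j$ further iterations.

1. The current states are the unions of $n$ routes of length $2^j$. Each state of $W$ begins exactly one of these routes and ends exactly one.
2. The routes are arranged in a cyclic list $W_j$. At each gap, the last state before it and the first state after it are consecutive in $W$ or form a permitted pair.
3. The gaps of $W_j$ at which an inlet meets an outlet, called its junctions, satisfy condition (a).

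By properties 1 and 2, each inlet and each outlet lies at exactly one junction of $W_j$. We start with $W_0=W$.

Write $W_j=(\rho_0,\ldots,\rho_{n-1})$ and use this order as the next ring. The new states are the unions of the concatenations $\rho_p\rho_{p+1}$. These are routes: for $j=0$ they follow $W$, and for $j\ge1$ the length of $\rho_p$ is even. Property 1 is preserved.

The concatenations with $p$ even form a cyclic list of length $n/2$, as do those with $p$ odd. The gaps of $W_j$ are distributed alternately between these two lists. By (a) with $i=0$, each list contains a junction.

We choose a junction $(X,Y)$ in one list and a junction $(X',Y')$ in the other so that $(X,Y')$ and $(X',Y)$ are permitted. To do so, let $Z$ be the state given by (b).

- If the list containing the junction of $Z$ has a second junction, choose that one and any junction of the other list. Neither new pair contains $Z$.
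- Otherwise choose the junction of $Z$ and the junction containing another permitted partner of $Z$. The latter must lie in the other list. One new pair is permitted by this choice, and the other does not contain $Z$.

Exchanging successors at the chosen junctions splices the two lists into a single list $W_{j+1}$ with property 2.

To check property 3, identify each junction by its inlet. Two junctions at even distance $D$ in $W_j$ are now at a distance congruent to $D/2$ modulo $n/2$. Since $2^{a-1}$ divides $n/2$, a pair that satisfied (a) for an index $i\in\{1,\ldots,a-1\}$ now satisfies it for $i-1$. The two spliced junctions are at distance $n/2=2^{a-1}\ell$, which supplies the index $a-1$. ∎

**Lemma III.4.** *Proof.* Put $h=2^{a-1}$ and $N=n/2=h\ell$. Rename the data $A_t,B_t$, with $t$ read modulo $N$. For integers $p\le q$ write $A(p,q]=\{A_t:p<t\le q\}$, and define $B(p,q]$ likewise.

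All $a$ iterations are of one kind. Given a linear list $S_1,\ldots,S_n$ of the states, its *fold* is the ring

$$S_1,S_3,\ldots,S_{n-1},S_n,S_{n-2},\ldots,S_2.$$

It produces the states

$$D_p=S_p\cup S_{p+2}\quad(1\le p\le n-2),\qquad U=S_1\cup S_2,\qquad U'=S_{n-1}\cup S_n.$$

*Step 1: the first $a-1$ folds.* At time $j\le a-1$ put $b=2^j$ and $L=n/b$. We arrange the states in $b$ *rows* of length $L$, numbered $w=0,\ldots,b-1$. The interior of row $w$ is

$$\begin{aligned}
\text{position }2t-1:&\quad A(bt-b-w,\ bt-w],&&2\le t\le L/2,\\
\text{position }2t:&\quad B(bt-b+w,\ bt+w],&&1\le t<L/2.
\end{aligned}\tag{2}$$

The rows are partitioned into ordered *chains*. Each row has two parameters $\lambda(w),\mu(w)\in\{0,\ldots,w\}$. We require $\lambda(w)=w$ if $w$ ends a chain, and $\mu(w)=w$ if $w$ begins a chain.

Call $(w,w')$ *adjacent* if $w'$ follows $w$ in a chain, or if $w$ ends some chain and $w'$ begins some chain. For every adjacent pair, the last state $E(w)$ of row $w$ and the first state $F(w')$ of row $w'$ are

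$$\begin{aligned}
E(w)&=A(-\lambda(w),0]\cup B(w-b,0]\cup B(\mu(w'),w'],\\
F(w')&=A(-w,-\lambda(w)]\cup A(0,b-w']\cup B(0,\mu(w')].
\end{aligned}\tag{3}$$

When $w$ ends a chain and $w'$ begins one, the intervals that refer to the other row are empty, so (3) is consistent.

At time 0 the single row $A_1,B_1,\ldots,A_N,B_N$ satisfies these conditions.

A *tour* is a concatenation of all the chains in some order. Let $j\le a-2$, so that $4\mid L$. Choose a tour, list the states row by row in that order, and fold. Write $D^w_p$ for the state $D$ whose index $p$ is counted from the beginning of row $w$. For $1\le t\le L/4$, fill the new rows as follows.

| New row | Position $2t-1$ | Position $2t$ |
|---|---|---|
| $w$ | $D^w_{4t-3}$ | $D^w_{4t-2}$ |
| $w+b$ | $D^w_{4t-5}$ | $D^w_{4t}$ |

Two entries are undefined: $D^w_{-1}$ for the first row of the tour, and $D^w_L$ for the last. Replace them by $U$ and $U'$, respectively. Every new state is then used exactly once.

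Keep the old chains and parameters, and form one new chain by adding $b$ to each row of the tour. Row $w+b$ inherits the parameters of row $w$, with two exceptions: $\mu$ of the first row and $\lambda$ of the last row of the new chain are set to their own row numbers.

Each new interior state is the union of two abutting intervals from (2), and this gives (2) with $2b$ in place of $b$. The first and last states of the new row $w$ are

$$F(w)\cup A(b-w,2b-w]\qquad\text{and}\qquad E(w)\cup B(w-2b,w-b].$$

If $w'$ follows $w$ in the tour, the last state of row $w+b$ and the first state of row $w'+b$ are

$$E(w)\cup B(w',w'+b]\qquad\text{and}\qquad F(w')\cup A(-w-b,-w].$$

Finally, $U=A(0,b-w]\cup B(0,w+b]$ where $w$ is the first row of the tour, and $U'=A(-w-b,0]\cup B(w-b,0]$ where $w$ is the last. All of these agree with (3) for the new rows, with $2b$ in place of $b$. This completes the induction.

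*Step 2: the choice of tours.* At time $j$ the chains are $C_0=(0)$ and $C_1,\ldots,C_j$, where $C_i$ consists of the rows $2^{i-1},\ldots,2^i-1$ for $i\ge1$.

For the folds of Step 1, use the tour $(0)$ at time 0 and the tour $(0,1)$ at time 1. At later times use any tour that begins with $C_1$ and ends with $C_0$. Then $C_1=(1)$ and $C_2=(2,3)$. For $i\ge3$, the chain $C_i$ begins with $2^{i-1}+1$ and ends with $2^{i-1}$.

At time $a-1$ choose the *final tour* as follows.

- If $a\le3$, take $(0,1,\ldots,h-1)$.
- If $a\ge4$, take any tour that begins with $C_{a-1}$ and ends with $C_2$.

Let $f$ and $e$ be its first and last rows. Note that $e=3$ whenever $a\ge3$. Call a pair $(w,w')$ *safe* if

$$\mu(w)\le w',\qquad\text{and}\qquad\big(\lambda(w')\le w\ \text{ or }\ w'=e\big).\tag{4}$$

Consecutive rows of a chain form a safe pair. For $C_2$ this holds because $\mu(2)=2$ and $e=3$. For $C_i$ with $i\ge3$, put $b=2^{i-1}$. All row numbers are at least $b$, and all parameters are below $b$ except $\mu(b+1)=b+1$ and $\lambda(b)=b$. The chain has at least four rows, so its second row is not $b$. Hence (4) holds.

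If $w$ ends a chain and $w'$ begins one, then $\mu(w)\le1$ and $\lambda(w')\le1$, since these parameters belong to, or are inherited from, rows 0 and 1. Such a pair is therefore safe if $w$ and $w'$ are both nonzero. The pair $(0,0)$ is also safe.

*Step 3: the last fold.* Fold along the final tour. Here $b=h$ and $L=2\ell$. For $1\le x\le\ell$ put

$$\alpha^w_x=D^w_{2x-1},\qquad\beta^w_x=D^w_{2x-2},$$

with the two undefined entries given by $\beta^f_1=U$ and $\alpha^e_\ell=U'$. These are all the states at time $a$. For $2\le x\le\ell-1$, (2) gives

$$\alpha^w_x=A(hx-h-w,\ hx+h-w],\qquad\beta^w_x=B(hx-2h+w,\ hx+w].\tag{5}$$

For every adjacent pair $(w,w')$, (2) and (3) give

$$\begin{aligned}
\beta^w_\ell&=A(-\lambda(w),0]\cup B(w-2h,0]\cup B(\mu(w'),w'],\\
\alpha^{w'}_1&=A(-w,-\lambda(w)]\cup A(0,2h-w']\cup B(0,\mu(w')].
\end{aligned}\tag{6}$$

If $w'$ follows $w$ in the final tour, they also give

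$$\begin{aligned}
\alpha^w_\ell&=A(-h-w,-\lambda(w)]\cup A(0,h-w']\cup B(0,\mu(w')],\\
\beta^{w'}_1&=A(-\lambda(w),0]\cup B(w-h,0]\cup B(\mu(w'),h+w'].
\end{aligned}\tag{7}$$

The two remaining states are

$$\alpha^e_\ell=A(-h-e,0]\cup B(e-h,0],\qquad\beta^f_1=A(0,h-f]\cup B(0,h+f].\tag{8}$$

For each row $w$ and *phase* $\phi\in\{0,1\}$, define the *line* $[w,\phi]$ of length $\ell$. Its $x$-th state is $\alpha^w_x$ if $x+\phi$ is odd, and $\beta^w_x$ otherwise. Since $\ell$ is odd, the line $[w,0]$ runs from $\alpha^w_1$ to $\alpha^w_\ell$, and $[w,1]$ runs from $\beta^w_1$ to $\beta^w_\ell$.

*Step 4: the switchboard.* Whenever $w'$ follows $w$ cyclically in the final tour, let $[w',1-\phi]$ follow $[w,\phi]$. For $a=1$ this gives a single cyclic list, which we take as $W$.

For $a\ge2$ it gives two cyclic lists of $h$ lines, one containing $[0,0]$ and the other $[0,1]$. Let $v$ and $v'$ be the cyclic predecessor and successor of row 0. Both are nonzero, $v$ ends a chain, and $v'$ begins one. Splice the two lists into $W$ by replacing

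$$[v,1]\to[0,0],\quad[0,1]\to[v',0]\qquad\text{with}\qquad[0,1]\to[0,0],\quad[v,1]\to[v',0].$$

In either case phases alternate along $W$. By Step 2, *every succession $[w,1]\to[w',0]$ in $W$ has $(w,w')$ adjacent and safe.*

The junctions are the gap $[e,0]\to[f,1]$ and all gaps $[w,1]\to[w',0]$ in which $w$ ends a chain. We name inlets and outlets by their lines, and forbid exactly the pairs

$$[w,1]\to[f,1]\ \text{ with }w>f,\qquad\qquad[e,0]\to[w',0]\ \text{ with }w'>e.\tag{9}$$

We check condition (a), recalling that each line has odd length $\ell$.

- The junction $[e,0]\to[f,1]$ is an odd number of lines away from every other junction. This gives $i=0$.
- For $1\le i\le a-2$, the chain $C_{i+1}$, entered in phase 0, is a stretch of $2^i$ lines between two junctions.
- For $i=a-1\ge1$, the two spliced junctions are $h$ lines apart.

We next check (b). If $a\le3$, then $e=h-1$, so only the first kind of pair in (9) occurs. The outlet $[f,1]$ has the permitted partners $[e,0]$ and $[0,1]$. If $a\ge4$, then $f=h/2+1$ exceeds the last row of every chain, so only the second kind occurs. The inlet $[e,0]$ has the permitted partners $[f,1]$ and $[0,0]$. Thus the switchboard is proper.

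*Step 5: routes contain all data.* For a line $\Lambda=[w,\phi]$ and $1\le x\le\ell-1$, put

$$c_\Lambda(x)=\begin{cases}h-w,&x+\phi\text{ odd},\\-w,&x+\phi\text{ even}.\end{cases}$$

Call $(hx+c_\Lambda(x),\ hx-c_\Lambda(x))$ the *front* of $\Lambda$ at $x$. The data *between* $(p,q)$ and $(p',q')$ are $A(p,p']\cup B(q,q']$. By (5), the state at position $x\in\{2,\ldots,\ell-1\}$ consists of the data between the fronts at $x-1$ and $x$. The extreme fronts are as follows.

| Line | Front at $1$ | Front at $\ell-1$, minus $(N,N)$ |
|---|---|---|
| $[w,0]$ | $(2h-w,\ w)$ | $(-h-w,\ w-h)$ |
| $[w,1]$ | $(h-w,\ h+w)$ | $(-w,\ w-2h)$ |

Suppose a route passes from $\Lambda$ to $\Lambda'$. Then the last state of $\Lambda$ and the first state of $\Lambda'$ together contain the data between the last front of $\Lambda$, reduced by $(N,N)$, and the first front of $\Lambda'$. For successions in $W$ this is read off from (6)–(8). It also holds for every inlet and outlet: by (6) and (8), an inlet contains the data between its reduced front and $(0,0)$, and an outlet contains the data between $(0,0)$ and its front.

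A route of length $\ell+1$ starts at position $x+1$ of a line $\Lambda=[w,\phi]$, where $0\le x\le\ell-1$. It ends at position $x+1$ of a line $\Lambda'=[w',\phi']$, having changed lines after $\ell-x$ states. If $x$ is even, then $\ell-x$ is odd, so $\Lambda'$ follows $\Lambda$ in $W$ and $\phi'\ne\phi$.

First let $1\le x\le\ell-2$, and put $c=c_\Lambda(x)$ and $c'=c_{\Lambda'}(x+1)$. The route contains

$$A(hx+c,\ N+hx+h+c']\ \cup\ B(hx-c,\ N+hx+h-c'].$$

This is all of the data provided $|c-c'|\le h$. If $\phi\ne\phi'$, then $|c-c'|=|w-w'|<h$. If $\phi=\phi'$, then $x$ is odd and the route uses a permitted pair. By (9) there are two possibilities.

- For $\phi=0$ we have $w'\le w=e$, and $c-c'=h-(w-w')\in(0,h]$.
- For $\phi=1$ we have $w\le w'=f$, and $c'-c=h-(w'-w)\in(0,h]$.

It remains to treat $x=0$ and $x=\ell-1$, both of which are even. For $x=0$, the route without its first state contains the data between the first front of $\Lambda$ and the first front of $\Lambda'$ increased by $(N,N)$. For $x=\ell-1$, the same holds for the route without its last state, using the last fronts. The table of fronts shows which data may remain, and in each case the omitted state contains them.

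| $x$ | $\phi$ | Data that may remain | Omitted state | Reason |
|---|---|---|---|---|
| $0$ | $0$ | $A(h-w',\,2h-w]$ | $\alpha^w_1$ | (6) |
| $0$ | $1$ | $B(w',\,h+w]$ | $\beta^w_1$ | (7), (8) and $\mu(w)\le w'$ |
| $\ell-1$ | $0$ | $B(w'-2h,\,w-h]$ | $\beta^{w'}_\ell$ | (6) |
| $\ell-1$ | $1$ | $A(-h-w',\,-w]$ | $\alpha^{w'}_\ell$ | (8) if $w'=e$; otherwise (7) and $\lambda(w')\le w$ |

The two cases with $\phi=1$ use that $(w,w')$ is safe. ∎

**Proposition III.5.** *Proof.* A shift is a ring only if $c_k$ is odd. FKS means that every residue modulo $n$ is a subset sum of the $c_k$. Hence

$$\prod_{k=0}^{t-1}(1+z^{c_k})\equiv1+z+\cdots+z^{n-1}+Q(z)\pmod{z^n-1},$$

where $Q$ has nonnegative coefficients with sum $2^t-n$. Evaluating at $z=\sqrt{-1}$ gives $2^{t/2}=|Q(\sqrt{-1})|\le2^t-n$. ∎

**Lemma IV.2.** *Proof.* Let $P_k$ be the matrix with ones at the positions $(i,\pi_k(i))$. The entries of

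$$M=(I+P_0)\cdots(I+P_{m-1})$$

count time-respecting paths. Under FKS they are positive integers. Every row of $M$ sums to $2^m=n$, so $M$ is the all-ones matrix and has nullity $n-1$.

A real vector is annihilated by $I+P_k$ exactly when it is negated at each step along every cycle of $\pi_k$. The nullity of $I+P_k$ is therefore the number of even cycles of $\pi_k$. The nullity of a product is at most the sum of the nullities of its factors. ∎

The proof of Thm. IV.1 uses a guessing strategy for two teams. Each player sees the hats of the other team and of the earlier members of their own team.

**Lemma VII.1.** *Let $s\ge1$, $q=2^s$, $u=s+1$ and $v=qs^2$. There are $\mathbb Z_q$-valued functions $g_i$ and $g'_j$ such that, for all $x\in\mathbb Z_q^u$ and $y\in\mathbb Z_q^v$, at least one of the following equations holds:*

$$x_i=g_i(y,x_1,\ldots,x_{i-1})\quad(1\le i\le u),\qquad y_j=g'_j(x,y_1,\ldots,y_{j-1})\quad(1\le j\le v).$$

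*Proof.* Put $\mathcal L_0=\mathbb Z_q^u$. Given $\mathcal L_{j-1}$, which depends only on $y_1,\ldots,y_{j-1}$, split it by a fixed rule into $q$ classes of as equal size as possible, labelled by $\mathbb Z_q$. Let $g'_j$ be the label of the class of $x$, or $0$ if $x\notin\mathcal L_{j-1}$. Obtain $\mathcal L_j$ by deleting the class labelled $y_j$.

We have $|\mathcal L_j|\le(1-1/q)|\mathcal L_{j-1}|+1$, and so

$$|\mathcal L_v|\le q+\exp(-s^2)\,q^{s+1}<2q.$$

If every guess $g'_j$ is wrong, then $x\in\mathcal L_v$.

Let $g_i$ be a most frequent $i$-th coordinate among the members of $\mathcal L_v$ that begin with $x_1,\ldots,x_{i-1}$, or $0$ if there are none. A wrong guess at least halves the number of members that agree with $x$ so far. After $u$ wrong guesses fewer than $2q/2^u=1$ remain, so $x\notin\mathcal L_v$. Thus the guesses cannot all be wrong. ∎

**Theorem IV.1.** *Proof.* Let $n=2^m$. If all cycles had length at least $m+1$, there would be at most $mn/(m+1)<n-1$ of them. This contradicts Lem. IV.2 and proves the upper bound.

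For the lower bound we show that, for every integer $s\ge1$,

$$m\ge s(2^ss^2+s+3)\quad\Longrightarrow\quad\chi^*(2^m)\ge2^{s+1}.\tag{10}$$

Take $q,u,v$ and the guesses from Lem. VII.1. Label the nodes by tuples

$$(z,x,y,z')\in\mathbb Z_{2^{s'}}\times\mathbb Z_q^u\times\mathbb Z_q^v\times\mathbb Z_q,\qquad s'=m-s(u+v+1)\ge s.$$

Let $\xi$ be a coordinate with modulus $2^t$, let $\eta$ be another coordinate, and let $g$ be a function of the remaining coordinates. The *sweep* $(\xi,\eta,g)$ consists of $t$ permutations, indexed by $i=0,\ldots,t-1$. The $i$-th adds $2^i$ to $\xi$. It also adds 1 to $\eta$ exactly when the old value of $\xi-g$, reduced modulo $2^t$, lies in $[0,2^i)$.

At each iteration, a time-respecting path either follows the permutation or stays where it is. Sweeps have three properties.

1. *All cycles have length at least $2q$.* Under the $i$-th permutation, $\xi$ first returns after $2^{t-i}\ge2$ steps. During these steps $\eta$ increases by exactly 1, and its modulus is at least $q$.
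2. *From any node, each final value of $\xi$ is reached by a unique path through the sweep.* This is uniqueness of binary expansions.
3. *A path that ends with $\xi=g$ does not change $\eta$.* If $\eta$ changes at index $i$, then immediately afterwards $\xi-g\in[2^i,2^{i+1})$. Later moves add multiples of $2^{i+1}$, so $\xi-g$ cannot end at zero.

Consider the two sequences of sweeps

$$\begin{aligned}
\mathcal S:&\quad(z,x_1,0),\ (x_1,x_2,g_1),\ \ldots,\ (x_u,z',g_u),\\
\mathcal S':&\quad(z',y_1,0),\ (y_1,y_2,g'_1),\ \ldots,\ (y_v,z,g'_v).
\end{aligned}$$

Our schedule is $\mathcal S$, followed by the inverses of the permutations of $\mathcal S'$ in reverse order. It has $m$ permutations, and all their cycles have length at least $2q$. A datum reaches a destination if some node is reachable both from its source under $\mathcal S$ and from the destination under $\mathcal S'$.

Fix a source and a destination. Let $\bar y$ be the $y$-part of the source, and let $\bar x$ be the $x$-part of the destination. By property 2, for each $\zeta$ the source reaches under $\mathcal S$ a unique node of the form $(\zeta,\bar x,\bar y,\Phi(\zeta))$. Likewise, for each $\zeta'$ the destination reaches under $\mathcal S'$ a unique node $(\Psi(\zeta'),\bar x,\bar y,\zeta')$. Along all these paths, each guess is evaluated on coordinates of $\bar x$ and $\bar y$.

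By Lem. VII.1, some guess is correct for $(\bar x,\bar y)$. Suppose it is $g_i$. By property 3, the sweep of $x_i$ leaves the next coordinate unchanged. The coordinates $x_{i+1},\ldots,x_u,z'$ then still have their source values, and the remaining sweeps do not depend on $z$. Hence $\Phi$ is constant. In the same way, $\Psi$ is constant if some $g'_j$ is correct.

In either case the equations $\zeta'=\Phi(\zeta)$ and $\zeta=\Psi(\zeta')$ have a solution. This gives the required common node and proves (10).

For $m\ge6$, take the largest $s$ satisfying the hypothesis of (10). Then $s\le\log m$ and $m<2^{s+2}(s+1)^3$, so

$$2^{s+1}>\frac{m}{2(1+\log m)^3}.$$

For $m<6$ the claimed lower bound is less than 1, and the shifts by $1,2,\ldots,2^{m-1}$ suffice. ∎

## References

[1] K. Topley, "Collection and dissemination of data on time-varying digraphs," arXiv:1604.07478, 2016.

[2] F. Kuhn, N. Lynch, and R. Oshman, "Distributed computation in dynamic networks," *Proc. STOC*, 2010.

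[3] W. Knödel, "New gossips and telephones," *Discrete Mathematics*, vol. 13, 1975.

[4] Y. Han and R. Finkel, "An optimal scheme for disseminating information," *Proc. International Conference on Parallel Processing*, vol. 2, pp. 198–203, 1988.

[5] D. Hensgen, R. Finkel, and U. Manber, "Two algorithms for barrier synchronization," *International Journal of Parallel Programming*, vol. 17, 1988.

[6] A. Bar-Noy, S. Kipnis, and B. Schieber, "An optimal algorithm for computing census functions in message-passing systems," *Parallel Processing Letters*, vol. 3, 1993.

[7] L. Ding, K. Jin, B. Ying, K. Yuan, and W. Yin, "DSGD-CECA: Decentralized SGD with communication-optimal exact consensus algorithm," *Proc. ICML*, 2023, arXiv:2306.00256.

[8] M. Trefois, P. Van Dooren, and J.-C. Delvenne, "Binary factorizations of the matrix of all ones," *Linear Algebra and its Applications*, vol. 468, pp. 63–79, 2015.

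[9] J. M. Hendrickx, G. Shi, and K. H. Johansson, "Finite-time consensus using stochastic matrices with positive diagonals," *IEEE Transactions on Automatic Control*, vol. 60, 2015, arXiv:1302.6668.

[10] H. Fredricksen, "A survey of full length nonlinear shift register cycle algorithms," *SIAM Review*, vol. 24, 1982.

[11] M. Gadouleau and N. Georgiou, "New constructions and bounds for Winkler's hat game," *SIAM Journal on Discrete Mathematics*, vol. 29, 2015.

[12] N. Alon, O. Ben-Eliezer, C. Shangguan, and I. Tamo, "The hat guessing number of graphs," *Journal of Combinatorial Theory, Series B*, vol. 144, 2020, arXiv:1812.09752.

[13] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, 1988.

[14] G. Hajós, "Über einfache und mehrfache Bedeckung des $n$-dimensionalen Raumes mit einem Würfelgitter," *Mathematische Zeitschrift*, vol. 47, 1942.
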